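# Distributionally Robust Optimization under Rank-Dependent Utility: Hidden Convexity and a Sharp Tractability Threshold for Moment Ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment-based distributionally robust optimization (DRO) is known to be tractable when risk attitude is modelled either by a utility function or by a probability distortion. Descriptive theories of choice use both. We study DRO under rank-dependent utility. Payoffs are bounded, nonnegative, concave in the decision and convex in the uncertainty, and the ambiguity set is given by a compact convex support and convex moment constraints. For every continuous concave utility and every continuous distortion, we show that the robust problem is convex in the decision.

Convexity does not ensure tractability. Let the distortion $h$ be smooth with $h'>0$. Let the utility $u$ be smooth with $u''<0$ and with elasticity never below its limit $\beta$ at infinity, as for power, logarithmic and exponential utility. Under mild computability assumptions we prove a dichotomy. If $h$ is convex, or is convex to the right of a global minimizer of $h(t)/t^\beta$, then one convex program with $O(\varepsilon^{-4})$ robust constraints solves the problem to accuracy $\varepsilon$. Otherwise it is NP-hard to approximate the worst-case value within inverse-polynomial error. This holds even with only mean and support information and a linear payoff of fixed, sufficiently large range. For the Tversky–Kahneman and Prelec distortions with parameter $\gamma<1$, the threshold is exactly $\beta\ge\gamma$.

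Finally, every continuous monotone law-invariant preference, including cumulative prospect theory with gains and losses, can be optimized to any fixed accuracy by solving a number of convex problems that does not depend on the instance.

**Keywords:** Distributionally robust optimization, rank-dependent utility, cumulative prospect theory, convex envelope, computational complexity.

## 1 Introduction

In distributionally robust optimization (DRO), a decision $w$ yields a payoff $g(w,X)$, and the law of $X$ is only known to lie in an ambiguity set $\mathcal F$. The classical way to express risk attitude is through a concave utility $u$:

$$\max_{w\in\mathcal W}\ \inf_{F\in\mathcal F}\ \mathbb E_F[u(g(w,X))]. \tag{1.1}$$

Suppose that $g$ is concave in $w$ and convex in $x$, and that $\mathcal F$ is described by a convex support and convex moment constraints. Then (1.1) becomes a convex program once $u$ is approximated by a piecewise linear function (Delage and Ye (2010), Bertsimas et al. (2010), Wiesemann et al. (2014)). This setting covers long-only portfolios of convex claims and two-stage linear programs with uncertain prices (Delage et al. (2014)).

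Cai, Li and Mao (2025) studied the same setting under the dual theory of Yaari (1987), in which probabilities are transformed by a distortion $h$. For nonnegative payoffs their problem is

$$\max_{w\in\mathcal W}\ \inf_{F\in\mathcal F}\ \int_0^\infty h\big(\mathbb P_F(g(w,X)>y)\big)\,dy. \tag{1.2}$$

They proved that $h$ can be replaced by its convex envelope without changing the worst-case value. Thus (1.2) is a convex problem even for the inverse S-shaped distortions of cumulative prospect theory (CPT), which were a main motivation for their work.

In CPT, however, a distortion is estimated together with a nonlinear utility (Tversky and Kahneman (1992)). On gains the model is the rank-dependent utility (RDU) of Quiggin (1982), and the robust problem becomes

$$\max_{w\in\mathcal W}\ \Phi(w),\qquad \Phi(w):=\inf_{F\in\mathcal F}\ \int_0^\infty h\big(\mathbb P_F(g(w,X)>y)\big)\,du(y). \tag{1.3}$$

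The objective in (1.1) is linear in probabilities, and that in (1.2) is linear in quantiles. The objective in (1.3) is in general convex in neither. Does the tractability of (1.1) and (1.2) survive their combination?

To our knowledge, earlier work leaves this question open. Pesenti et al. (2025) and Shao and Zhang (2024) develop the envelope method further, for linear utility. Gao et al. (2026) give a variational theory for spectral risk measures. Jin et al. (2025) optimize RDU on finite state spaces under $\phi$-divergence ambiguity. They obtain convex reformulations for risk-averse distortions and show that the envelope identity typically fails in their setting. Closest to us, Li et al. (2026) combine a utility and a distortion for a scalar uncertainty with given moments. They derive stationarity conditions and, under explicit conditions, global worst cases for convex piecewise linear losses.

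We first show that $\Phi$ is concave for every continuous concave $u$ and every continuous $h$ (Theorem 3.2). This follows rather directly by applying the envelope argument to the tangent lines of $u$.

Our main result, Theorem 3.5, determines when this convex problem can be solved in time polynomial in the input size and in $1/\varepsilon$. It applies to smooth, efficiently computable pairs with $h'>0$ and $u''<0$ for which the elasticity $yu'(y)/u(y)$ never falls below its limit $\beta$ at infinity. Unless P = NP, the problem is tractable for all fixed payoff ranges if and only if

$$\text{for some } t_0\in[0,1],\quad h \text{ is convex on } [t_0,1]\ \text{ and }\ \frac{h(t)}{t^\beta}\ge\frac{h(t_0)}{t_0^\beta}\ \text{ for } 0<t<t_0. \tag{T}$$

For $u(y)=y^\beta$, the ratio $h(t)/t^\beta$ is the value of a bet that pays $1/t$ with probability $t$. So a non-convex distortion is tractable exactly when the decision maker is sufficiently attracted to long shots. For the Tversky–Kahneman and Prelec families with parameter $\gamma$, condition (T) reads $\beta\ge\gamma$, and published estimates lie on both sides of this line. For exponential or logarithmic utility, (T) fails for every non-convex $h$ in our class.

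We also go beyond RDU. Every continuous monotone law-invariant preference admits an approximation scheme that is polynomial for each fixed accuracy (Theorem 3.6). For CPT with losses and the usual functional forms, its dependence on $1/\varepsilon$ cannot be made polynomial unless P = NP (Proposition 3.7).

Section 2 collects the facts about RDU that we need. Section 3 presents the results, Section 4 evaluates the threshold for standard families, and Section 5 concludes. The longer proofs form the appendix, Section 6.

## 2 Rank-Dependent Utility and Its Representations

Random variables are defined on an atomless probability space and represent payoffs in a bounded interval $[0,M]$. We write $Q_Z(t)=\inf\{y\ge0:\mathbb P(Z>y)\le t\}$ for the *nonincreasing* quantile function of $Z$. Small $t$ thus corresponds to good outcomes. There is always a uniform variable $T$ on $(0,1)$ with $Z=Q_Z(T)$.

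**Definition 2.1.** A *utility* is a continuous, concave, nondecreasing, nonzero function $u$ on $[0,\infty)$ with $u(0)=0$. A *distortion* is a continuous nondecreasing function $h$ on $[0,1]$ with $h(0)=0$ and $h(1)=1$. The *rank-dependent utility* of $Z$ is

$$V(Z)=V_{u,h}(Z)=\int_0^\infty h(\mathbb P(Z>y))\,du(y)=\int_0^1u(Q_Z(t))\,dh(t). \tag{2.1}$$

We also write $V(Q_Z)$. For $u(y)=y$, the number $-V(Z)$ is the distorted expectation $\rho_h(-Z)$ of Cai et al. (2025). The two forms in (2.1) give

$$|V_{u,h}-V_{\tilde u,\tilde h}|\le\max_{[0,M]}|u-\tilde u|+u(M)\max_{[0,1]}|h-\tilde h|. \tag{2.2}$$

For bounded nondecreasing $\phi$, the Hardy–Littlewood rearrangement inequality states that

$$\int_0^1\phi\,Q_Z\,dt=\min\{\mathbb E[\phi(T)Z]:T\text{ uniform on }(0,1)\}. \tag{2.3}$$

For nonincreasing $G$ and $Q$, write $G\preceq Q$ if $\int_0^tG\le\int_0^tQ$ for all $t$, with equality at $t=1$. This is the convex order of the two laws. In particular, it holds when $G$ is the quantile function of a conditional expectation of $Q(T)$.

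**Definition 2.2 (Pooling).** Let $\mathcal I$ be a family of disjoint open subintervals of $(0,1)$. The function $Q^{\mathcal I}$ equals the average of $Q$ on each interval of $\mathcal I$, and equals $Q$ elsewhere. We write $Q^b$ when $\mathcal I=\{(0,b)\}$.

If $Q$ is nonincreasing, then so is $Q^{\mathcal I}$, and $Q^{\mathcal I}\preceq Q$. The next lemma goes back to Moriguti (1953).

**Lemma 2.1.** *Let $\phi\ge0$ be bounded and measurable. Let $\bar\phi$ be the derivative of the convex envelope of $t\mapsto\int_0^t\phi$, and let $\mathcal I$ consist of the maximal open intervals on which this primitive exceeds its envelope. Then $\bar\phi=\phi^{\mathcal I}$ a.e., and for all $G\preceq Q$,*

$$\int\phi\,G\ \ge\ \int\bar\phi\,G\ \ge\ \int\bar\phi\,Q\ =\ \int\phi\,Q^{\mathcal I}.$$

*Proof.* The envelope is affine on each interval of $\mathcal I$ and agrees with the primitive elsewhere. Hence $\bar\phi=\phi^{\mathcal I}$, which also gives the last equality. Both inequalities follow by integration by parts. The first uses that $G$ is nonincreasing and $\int_0^t(\phi-\bar\phi)\ge0$. The second uses that $\bar\phi$ is nondecreasing and $\int_0^t(G-Q)\le0$. Both primitives vanish at $t=1$. $\square$

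**Example 2.1 (Utilities).** The *elasticity* of $u$ is $e(y)=yu'(y)/u(y)$. For $u(y)=(y+c)^\beta-c^\beta$ with $c\ge0$ and $0<\beta<1$, we have $e(y)\ge\beta=\lim_{y\to\infty}e(y)$. The same relation holds with $\beta=0$ for $\log(1+y)$, for $1-e^{-y}$, and for every bounded smooth utility.

**Example 2.2 (Inverse S-shaped distortions).** The distortions of Tversky and Kahneman (1992) and of Prelec (1998) are

$$h_{\rm TK}(t)=\frac{t^\gamma}{(t^\gamma+(1-t)^\gamma)^{1/\gamma}},\quad 0.28\le\gamma<1;\qquad h_{\rm P}(t)=e^{-(-\log t)^\gamma},\quad 0<\gamma<1.$$

Both have a positive derivative on $(0,1)$ in these ranges (see Ingersoll (2008) for the first).

## 3 Tractability of Distributionally Robust Rank-Dependent Optimization

The following assumption is in force throughout.

**Assumption 3.1.** The sets $\mathcal W$ and $\Xi$ are compact convex subsets of Euclidean spaces. The payoff $g:\mathcal W\times\Xi\to[0,M]$ is continuous, concave in $w$ and convex in $x$. The ambiguity set is nonempty and has the form

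$$\mathcal F=\{F:\ \mathbb P_F(X\in\Xi)=1,\ \ \mathbb E_F[\psi(X)]\in-\mathcal K\}.$$

Here $\mathcal K$ is a closed convex cone, $\psi$ is continuous, and $\lambda^\top\psi$ is convex for every $\lambda$ in the dual cone $\mathcal K^*$.

This allows a fixed mean together with upper bounds on the covariance matrix, on absolute deviations or on semivariances.

### 3.1 The Case of Concave Utility

Let $\mathcal Q(w)$ be the set of nonincreasing $G:(0,1)\to[0,M]$ such that $G\ge Q_{g(w,X)}$ for some $X$ with law in $\mathcal F$. The first half of the next lemma is the conditioning argument of Cai et al. (2025).

**Lemma 3.1.** *The set $\mathcal Q(w)$ is closed under pooling and is convex.*

*Proof.* Let $X$ be feasible and write $g(w,X)=Q(T)$. On each event $\{T\in I\}$ with $I\in\mathcal I$, replace $X$ by its conditional mean. By Jensen's inequality the new vector is feasible and its payoff is at most $Q^{\mathcal I}(T)$. Since $G\ge Q$ implies $G^{\mathcal I}\ge Q^{\mathcal I}$, the first claim follows.

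Given feasible $X_1$ and $X_2$, couple them so that $g(w,X_i)=Q_i(T)$ with a common $T$. For $\theta\in[0,1]$, the vector $\theta X_1+(1-\theta)X_2$ is feasible, and its payoff is at most $\theta Q_1(T)+(1-\theta)Q_2(T)$. $\square$

**Definition 3.1.** The *risk-averse envelope* of $V$ is $\underline V(Q)=\inf\{V(G):G\preceq Q\}$.

It is the largest functional below $V$ that never increases under a mean-preserving spread.

**Theorem 3.2.** *For every utility $u$ and distortion $h$, we have $\underline V(Q)=\inf_{\mathcal I}V(Q^{\mathcal I})$, and $Z\mapsto\underline V(Z)$ is monotone and concave. Moreover,*

$$\Phi(w)=\inf_{F\in\mathcal F}\underline V(g(w,X)). \tag{3.1}$$

*In particular, $\Phi$ is concave.*

*Proof.* The claims about $\underline V$ pass to uniform limits, so by (2.2) we may prove them for Lipschitz $u$ and $h$. For a nonincreasing $H:(0,1)\to[0,M]$, put $\phi_H=u'(H)h'$, where $u'$ is the right derivative, and

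$$B_H(Q)=V(H)-\int\phi_HH+\int\bar\phi_HQ .$$

Let $\mathcal I$ be the family that Lemma 2.1 assigns to $\phi_H$. Concavity of $u$ gives

$$V(Q^{\mathcal I})\le V(H)+\int\phi_H\,(Q^{\mathcal I}-H)=B_H(Q). \tag{3.2}$$

If $H\preceq Q$, then Lemma 2.1 gives $B_H(Q)\le V(H)$. Therefore

$$\underline V(Q)\le\inf_{\mathcal I}V(Q^{\mathcal I})\le\inf_HB_H(Q)\le\underline V(Q).$$

By (2.3), each map $Z\mapsto B_H(Q_Z)$ is monotone and concave, and hence so is their infimum.

For feasible $X$, Lemma 3.1 gives $\Phi(w)\le V(Q_{g(w,X)}^{\mathcal I})$ for all $\mathcal I$. Together with $\underline V\le V$, this proves (3.1). The right side of (3.1) is an infimum of concave functions of $w$. $\square$

The reduction to pooling can also be read from the extreme point theorem of Kleiner et al. (2021). The monotone projection of $u'h'$ is used by Li et al. (2026).

### 3.2 The Case of a Preference for Long Shots

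Evaluating $\underline V$ requires a search over families of intervals. One interval suffices under the following condition:

$$h\text{ is convex on }[t_0,1],\qquad h(t)\,u(m/t)\ge h(t_0)\,u(m/t_0)\quad\text{for all }0<t<t_0,\ m>0. \tag{3.3}$$

The inequality says that, at equal expected payoff, a bet that wins with probability below $t_0$ is at least as attractive as one that wins with probability $t_0$.

**Proposition 3.3.** *If (3.3) holds with $t_0=0$, then $\underline V=V$. If it holds with $t_0>0$, then*

$$\underline V(Q)=\min_{t_0\le b\le1}V(Q^b)=\min_{t_0\le b\le1}\Big\{h(b)\,u\Big(\frac1b\int_0^bQ\Big)+\int_b^1u(Q)\,dh\Big\}. \tag{3.4}$$

*Proof.* If $t_0=0$, we may take $u$ and $h$ piecewise linear by (2.2). Then every $\phi_H$ is nondecreasing, so $\mathcal I$ is empty in (3.2) and $V(Q)\le V(H)$ for $H\preceq Q$.

Let $t_0>0$ and $G\preceq Q$, and put $m=\int_0^{t_0}G$. We may assume $m>0$. As $G$ is nonnegative and nonincreasing, on $(0,t_0)$ it is a mixture $\int(m/t)\mathbf 1_{(0,t)}\,\nu(dt)$, where $\nu$ is a probability measure on $(0,t_0]$. Jensen's inequality and (3.3) give

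$$\int_0^{t_0}u(G)\,dh\ge\int h(t)u(m/t)\,\nu(dt)\ge h(t_0)u(m/t_0).$$

Thus $H=G^{t_0}$ satisfies $H\preceq Q$ and $V(H)\le V(G)$.

It remains to show that $\min_{b\ge t_0}V(Q^b)\le V(H)$. Both sides depend on $h$ only through its values on $[t_0,1]$. We may therefore take $h$ linear on $[0,t_0]$ and, by (2.2), take $u$ and $h$ piecewise linear. Then $\phi_H$ is constant on $(0,t_0)$ and nondecreasing on $(t_0,1)$. Hence $\bar\phi_H=(\phi_H)^b$, where $b$ minimizes $t^{-1}\int_0^t\phi_H$ over $[t_0,1]$. As in (3.2), $V(Q^b)\le B_H(Q)\le V(H)$. $\square$

Decomposition into one-step quantile functions is a familiar device; see Xu and Zhou (2013). For linear $u$ and inverse S-shaped $h$, formula (3.4) returns the convex envelope of $h$.

The individual terms in (3.4) need not be concave in the payoff, so they do not yet yield a convex program. We repair this by linearizing the pooled term and raising all other marginal weights to at least the pooled one.

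Normalize $u(M)=1$ and fix $\delta>0$. Let $\tilde u(y)=\min_{k\le K}(a_ky+c_k)$ interpolate $u$ on $[0,M]$ at nodes between which $u$ increases by at most $\delta$. Then $a_k,c_k\ge0$. Choose $t_0<t_1<\dots<t_J=1$ with $h(t_j)-h(t_{j-1})\le\delta$. One can take $J,K\le\lceil1/\delta\rceil$. Put

$$p_j=t_j-t_{j-1},\qquad d_j=\frac{h(t_j)-h(t_{j-1})}{p_j},\qquad\sigma_{ik}=\frac{a_kh(t_i)}{t_i},$$

with $\sigma_{ik}=0$ if $t_i=0$. Consider the program

$$
\begin{aligned}
\sup\quad&v\\
\text{s.t.}\quad&v\le h(t_i)c_k+t_is_0^{ik}+\textstyle\sum_{j>i}p_js_j^{ik},\\
&s_0^{ik}\le\min_{x\in\Xi}\big\{\sigma_{ik}\,g(w,x)+\lambda_{ik}^\top\psi(x)\big\},\\
&s_j^{ik}\le c_ld_j+\min_{x\in\Xi}\big\{\max(\sigma_{ik},a_ld_j)\,g(w,x)+\lambda_{ik}^\top\psi(x)\big\},\\
&w\in\mathcal W,\quad\lambda_{ik}\in\mathcal K^*,
\end{aligned}\tag{3.5}
$$

in the variables $v,w,s,\lambda$. The indices range over $0\le i\le J$, $i<j\le J$ and $1\le k,l\le K$.

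This is a convex program with $O(\delta^{-4})$ robust constraints, and each inner minimization is convex. The constraints are of the type that Cai et al. (2025) obtain for linear utility, so the same reformulation techniques apply (Ben-Tal et al. (2015)).

**Theorem 3.4.** *Assume (3.3), and let $\tilde\Phi(w)$ be the value of (3.5) with $w$ fixed. Then, for all $w\in\mathcal W$,*

$$\Phi(w)-\delta\le\tilde\Phi(w)\le\Phi(w)+C\delta,$$

*where $C=2/t_0$ if $t_0>0$ and $C=1$ if $t_0=0$.*

The error does not depend on the dimension or on the ambiguity set. The proof is in Section 6.1.

### 3.3 The Case of Smooth Preferences: A Dichotomy

We now show that, for the usual utilities, no further distortions are tractable.

**Assumption 3.2.**

1. $h\in C^3(0,1)$ and $h'>0$ on $(0,1)$.
2. $u\in C^3(0,\infty)$, $u''<0$, and $e(y)\ge\beta:=\lim_{y\to\infty}e(y)$ for all $y>0$.
3. The values of $u$ and $h$ at rational points can be computed to $n$ digits in polynomial time, and so can a number $t_0$ as in (T) if one exists. Also, $u$ is Hölder continuous at $0$ and $h$ is Hölder continuous at $1$.

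Strict concavity gives $e<1$. Hence $0\le\beta<1$ and $u(y)/y\to0$ as $y\to\infty$.

The pair $(u,h)$ is fixed, and the input is a *polyhedral instance*. In such an instance:

- $\mathcal W$ and $\Xi$ are rational polytopes, possibly given as projections of polyhedra;
- the moment constraints fix expectations of affine functions, or bound from above expectations of maxima of affine functions;
- $g(w,x)=\max\{\ell(y,x):(w,y)\in\mathcal Y\}$, for a bi-affine function $\ell$ and a polytope $\mathcal Y$.

This includes bi-affine payoffs and two-stage linear programs with uncertain prices.

**Definition 3.2.** The pair $(u,h)$ is *tractable* if, for every fixed $M$, some algorithm finds the value of (1.3) within $\varepsilon$, together with an $\varepsilon$-optimal decision, for all polyhedral instances in time polynomial in their size and in $1/\varepsilon$.

**Theorem 3.5.** *Let Assumption 3.2 hold.*

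*(i) If (T) holds, then $(u,h)$ is tractable, and a single linear program suffices.*

*(ii) If (T) fails, then for some $M$ depending only on $(u,h)$ it is NP-hard, under Turing reductions, to compute $\inf_{F\in\mathcal F}V(X_1)$ within inverse-polynomial error. Here $X_1\in[0,M]$ is the first coordinate of $X$, and $\mathcal F$ consists of all laws on a given polytope with a given mean.*

*Hence, unless P = NP, the pair $(u,h)$ is tractable if and only if (T) holds.*

*Proof of (i).* Since $e\ge\beta$, we have $u(m/t)\ge(t_0/t)^\beta u(m/t_0)$ for $t<t_0$. So (T) implies (3.3), and Theorem 3.4 applies.

By Hölder continuity, polynomially many equally spaced nodes meet the requirements on the two grids. In each robust constraint of (3.5), exchange $\min_x$ with the $\max_y$ that defines $g$, and dualize the resulting linear program in $x$. This gives polynomially many linear constraints. By the representation (6.1) below, rounding the coefficients to polynomially many digits changes the value by at most $\delta$. $\square$

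Part (ii) is proved in Section 6.2. For $u(y)=y^\beta$ one may rescale to $M=1$.

The obstacle in (ii) is that nature may always pool outcomes, which for linear utility removes the non-convexity of $h$ altogether. When (T) fails, we construct a payoff with widely separated levels for which no pooling helps nature. It has a jump at a rank where $h''<0$. Inside that jump we place many small atoms that encode a satisfiability problem.

### 3.4 The Case of General Preferences

CPT with losses is not of the form (2.1). Lemma 3.1, however, does not involve the preference at all.

Rescale to $M=1$, and let $U$ be a functional of nonincreasing functions $G:(0,1)\to[0,1]$. Assume that $U$ is monotone and that

$$|U(G)-U(G')|\le\omega(\|G-G'\|_1), \tag{3.6}$$

where $\omega$ is nondecreasing and $\omega(0+)=0$. By compactness, such a modulus exists whenever $U$ is continuous under convergence in law. An example is CPT with reference point $y_0$ and continuous ingredients,

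$$U(Z)=V_{u^+,h^+}\big((Z-y_0)_+\big)-V_{u^-,h^-}\big((y_0-Z)_+\big). \tag{3.7}$$

Put $\Phi_U(w)=\inf_{F\in\mathcal F}U(Q_{g(w,X)})$.

**Theorem 3.6.** *For each $n\ge1$, at most $(n+1)^{4^n}$ convex feasibility problems produce a list of decisions with the following property. For every monotone $U$ satisfying (3.6), the list contains a $2\omega(4/n)$-optimal decision for $\sup_w\Phi_U(w)$. This decision can be identified from at most $4^n$ values of $U$. For polyhedral instances and fixed $n$, the list is computed in polynomial time.*

The list does not depend on $U$. The proof, in Section 6.3, borrows the idea of guessing objective values from the theory of approximate Pareto sets (Papadimitriou and Yannakakis (2000)). The scheme is of theoretical interest only, since it is doubly exponential in $n$. Some superpolynomial dependence on the accuracy is unavoidable, even for pure losses.

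**Proposition 3.7.** *Let $(u^-,h^-)$ satisfy Assumption 3.2, with $(h^-)''<0$ near $0$ and $(h^-)'(0+)=\infty$. For the preference (3.7), it is NP-hard under Turing reductions to compute $\sup_w\Phi_U(w)$ within inverse-polynomial error. This holds even when the loss $y_0-g$ is bi-affine with values in $[1,2]$, and $\mathcal F$ consists of all laws on a simplex with a given mean.*

The proof is in Section 6.4.

## 4 Examples

**Corollary 4.1.** *Let $h$ be $h_{\rm TK}$ or $h_{\rm P}$ as in Example 2.2, and let $u$ satisfy Assumption 3.2. Unless P = NP, the pair $(u,h)$ is tractable if and only if $\beta\ge\gamma$.*

*Proof.* Write $h_{\rm TK}=t^\gamma/R$, where $R=D^{1/\gamma}$ and $D=t^\gamma+(1-t)^\gamma$. The function $R$ increases on $[0,1/2]$ and decreases on $[1/2,1]$. Differentiation gives

$$\frac{h_{\rm TK}''}{h_{\rm TK}}=-\frac{2\gamma R'}{tR}+2\Big(\frac{R'}R\Big)^2+\frac{1-\gamma}{t^2}\Big(\frac{t^\gamma(1-t)^{\gamma-2}}{D^2}-\gamma\Big).$$

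For $t\ge1/2$ we have $t^\gamma(1-t)^{\gamma-2}\ge4^{1-\gamma}\ge D^2$, so $h_{\rm TK}$ is convex on $[1/2,1]$. If $\beta\ge\gamma$, then $h_{\rm TK}(t)/t^\beta=t^{\gamma-\beta}/R$ decreases on $(0,1/2]$, and (T) holds with $t_0=1/2$. If $\beta<\gamma$, this ratio tends to $0$ at the origin, which rules out $t_0>0$. The choice $t_0=0$ fails because $h_{\rm TK}(t)/t\to\infty$ at the origin.

For $h_{\rm P}$, put $x=-\log t$. The elasticity $th_{\rm P}'/h_{\rm P}=\gamma x^{\gamma-1}$ increases in $t$ and equals $\gamma$ at $t=1/e$. Also,

$$t^2h_{\rm P}''/h_{\rm P}=\gamma x^{\gamma-1}\big(\gamma x^{\gamma-1}+(1-\gamma)/x-1\big).$$

Hence $h_{\rm P}$ is convex on $[t_0,1]$ exactly when $t_0\ge1/e$. If $\beta\ge\gamma$, then $h_{\rm P}(t)/t^\beta$ decreases on $(0,1/e]$, and (T) holds. If $\beta<\gamma$, this ratio is strictly increasing on $[t',1]$ for some $t'<1/e$, and (T) fails. $\square$

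The estimates of Tversky and Kahneman (1992) for gains, $\beta=0.88$ and $\gamma=0.61$, lie on the tractable side. Those of Wu and Gonzalez (1996), $\beta\approx0.5$ and $\gamma=0.71$, lie on the hard side. Both distortion families also meet the conditions of Proposition 3.7. So with power utility of exponent below one, the decision problem on losses is hard for all their parameter values.

The comparison of $\beta$ with $\gamma$ is known to govern St. Petersburg-type paradoxes and skewness seeking in CPT (Rieger and Wang (2006), Azevedo and Gottlieb (2012), Ebert and Strack (2015)). Its computational role appears to be new.

**Example 4.1 (Exponential and logarithmic utility).** Here $\beta=0$. As $h$ is strictly increasing, (T) forces $t_0=0$. Within Assumption 3.2, every non-convex distortion is therefore hard once the payoff range is large enough.

**Example 4.2 (Distortions concave near one).** If $h''<0$ near $1$, then (T) forces $t_0=1$ and reads $h(t)\ge t^\beta$. When this holds, (3.4) gives $\underline V(Z)=u(\mathbb E Z)$. If the mean of $X$ is fixed, it is then optimal to replace $X$ by its mean, as Delage et al. (2014) found for expected values. When it fails, the problem is hard. It fails for every $\beta<1$ if $h$ is also convex near $0$.

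## 5 Conclusion

For concave–convex payoffs and convex moment sets, the hidden convexity of distorted expectations extends to rank-dependent utility with any concave utility. Tractability extends only in part. Within the smooth class of Assumption 3.2, and unless P = NP, it holds exactly under (T), where the single convex program (3.5) solves the problem. Any fixed accuracy remains attainable in polynomial time for every continuous monotone law-invariant preference.

Our hard instances use mean and support information. We have not determined the complexity when only mean and covariance are given, nor the threshold for utilities whose elasticity falls below its limit.

## References

- Azevedo, E. M. and Gottlieb, D. (2012). Risk-neutral firms can extract unbounded profits from consumers with prospect theory preferences. *Journal of Economic Theory*, **147**, 1291–1299.
- Ben-Tal, A., den Hertog, D. and Vial, J.-P. (2015). Deriving robust counterparts of nonlinear uncertain inequalities. *Mathematical Programming*, **149**, 265–299.
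- Bertsimas, D., Doan, X. V., Natarajan, K. and Teo, C.-P. (2010). Models for minimax stochastic linear optimization problems with risk aversion. *Mathematics of Operations Research*, **35**, 580–602.
- Cai, J., Li, J. Y.-M. and Mao, T. (2025). Distributionally robust optimization under distorted expectations. *Operations Research*. Preprint dated March 30, 2020.
- Delage, E., Arroyo, S. and Ye, Y. (2014). The value of stochastic modeling in two-stage stochastic programs with cost uncertainty. *Operations Research*, **62**, 1377–1393.
- Delage, E. and Ye, Y. (2010). Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Operations Research*, **58**, 595–612.
- Ebert, S. and Strack, P. (2015). Until the bitter end: On prospect theory in a dynamic context. *American Economic Review*, **105**, 1618–1633.
- Gao, J., Li, J. Y.-M., Wang, Z. and Zhang, Y. (2026). Distributions or quantiles? A convex variational theory of worst-case risk. arXiv:2610.29652.
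- Ingersoll, J. (2008). Non-monotonicity of the Tversky–Kahneman probability-weighting function: A cautionary note. *European Financial Management*, **14**, 385–390.
- Jin, G., Laeven, R. J. A. and den Hertog, D. (2025). Robust optimization of rank-dependent models with uncertain probabilities. arXiv:2502.11780.
- Kleiner, A., Moldovanu, B. and Strack, P. (2021). Extreme points and majorization: Economic applications. *Econometrica*, **89**, 1557–1593.
- Li, Z., Peng, Y., Shao, H. and Teo, C.-P. (2026). The geometry of worst-case distributions: Distorted utilities under moment ambiguity. arXiv:2606.24294.
- Moriguti, S. (1953). A modification of Schwarz's inequality with applications to distributions. *Annals of Mathematical Statistics*, **24**, 107–113.
- Papadimitriou, C. H. and Yannakakis, M. (2000). On the approximability of trade-offs and optimal access of web sources. *Proceedings of FOCS*, 86–92.
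- Pesenti, S. M., Wang, Q. and Wang, R. (2025). Optimizing distortion riskmetrics with distributional uncertainty. *Mathematical Programming*. arXiv:2011.04889.
- Prelec, D. (1998). The probability weighting function. *Econometrica*, **66**, 497–527.
- Quiggin, J. (1982). A theory of anticipated utility. *Journal of Economic Behavior and Organization*, **3**, 323–343.
- Rieger, M. O. and Wang, M. (2006). Cumulative prospect theory and the St. Petersburg paradox. *Economic Theory*, **28**, 665–679.
- Sahni, S. (1974). Computationally related problems. *SIAM Journal on Computing*, **3**, 262–279.
- Schaefer, T. J. (1978). The complexity of satisfiability problems. *Proceedings of STOC*, 216–226.
- Shao, H. and Zhang, Z. G. (2024). Extreme-case distortion risk measures: A unification and generalization of closed-form solutions. *Mathematics of Operations Research*. doi:10.1287/moor.2022.0156.
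- Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, **8**, 171–176.
- Tversky, A. and Kahneman, D. (1992). Advances in prospect theory: Cumulative representation of uncertainty. *Journal of Risk and Uncertainty*, **5**, 297–323.
- Wiesemann, W., Kuhn, D. and Sim, M. (2014). Distributionally robust convex optimization. *Operations Research*, **62**, 1358–1376.
- Wu, G. and Gonzalez, R. (1996). Curvature of the probability weighting function. *Management Science*, **42**, 1676–1690.
- Xu, Z. Q. and Zhou, X. Y. (2013). Optimal stopping under probability distortion. *Annals of Applied Probability*, **23**, 251–282.
- Yaari, M. E. (1987). The dual theory of choice under risk. *Econometrica*, **55**, 95–115.

## 6 Appendix

We use the minimax theorem of Sion (1958) in the following form. For a separately continuous bi-affine function on a product of two convex sets, one of them compact, infimum and supremum may be exchanged.

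### 6.1 Proof of Theorem 3.4

Let $\tilde h$ equal $h$ on $[0,t_0]$ and interpolate $h$ linearly at $t_0,\dots,t_J$. Put $\tilde V=V_{\tilde u,\tilde h}$. Since $u-\delta\le\tilde u\le u$ on $[0,M]$ and $h\le\tilde h\le h+\delta$, we have $|\tilde V-V|\le\delta$. Define

$$L_{ik}(t,y)=h(t_i)c_k+\begin{cases}\sigma_{ik}\,y,&t\le t_i,\\ \min_l\big\{\max(\sigma_{ik},a_l\tilde h'(t))\,y+c_l\tilde h'(t)\big\},&t>t_i.\end{cases}$$

We claim that

$$\tilde\Phi(w)=\min_{i,k}\ \inf\ \mathbb E\,L_{ik}(T,g(w,X)), \tag{6.1}$$

where the infimum is over all joint laws with $T$ uniform and the law of $X$ in $\mathcal F$. Indeed, for fixed $(i,k)$ only the conditional laws of $X$ on $\{T\le t_i\}$ and on the events $\{t_{j-1}<T\le t_j\}$, $j>i$, matter. They range over a weakly compact convex set. Dualizing the moment constraint and applying the minimax theorem gives the constraints of (3.5) with index $(i,k)$.

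In view of (3.1), it suffices to prove two bounds for an arbitrary payoff $Z$.

**Lower bound.** We show that $\mathbb E L_{ik}(T,Z)\ge\underline V(Z)-\delta$ for all $i,k$ and all uniform $T$. If $t_i=0$, this follows from (2.3). Otherwise, by the intermediate value theorem, there is $A\in[0,M]$ with

$$\mathbb E[Z-A;\,T\le t_i]+\mathbb E[(Z-A)_+;\,T>t_i]=0.$$

Let $Z'=A$ on $\{T\le t_i\}\cup\{Z>A\}$ and $Z'=Z$ elsewhere. Then $Z'$ is a conditional expectation of $Z$, and $Q_{Z'}=A$ on $(0,t_i)$.

The function $y\mapsto L_{ik}(t,y)-\sigma_{ik}y$ is constant for $t\le t_i$ and nondecreasing for $t>t_i$. Moreover, $Z'\le Z$ on $\{T>t_i\}$ and $\mathbb EZ'=\mathbb EZ$. Hence

$$\mathbb EL_{ik}(T,Z)\ge\mathbb EL_{ik}(T,Z')\ge h(t_i)(c_k+a_kA)+\mathbb E\big[\tilde h'(T)\tilde u(Z');\,T>t_i\big].$$

The function $\tilde h'\mathbf 1_{(t_i,1)}$ is nondecreasing. By (2.3), the right side is therefore at least $\tilde V(Z')\ge V(Z')-\delta\ge\underline V(Z)-\delta$.

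**Upper bound.** Write $Z=Q(T)$. We find $i,k$ with $\mathbb EL_{ik}(T,Z)\le\underline V(Q)+C\delta$. If $t_0=0$, then $\mathbb EL_{0k}(T,Z)=\tilde V(Q)\le\underline V(Q)+\delta$ by Proposition 3.3.

Let $t_0>0$, and let $b$ be the largest minimizer of the continuous function $b\mapsto\tilde V(Q^b)$ on $[t_0,1]$. By (3.4), $\tilde V(Q^b)\le\underline V(Q)+\delta$. Put $A_b=b^{-1}\int_0^bQ$. Let $k$ index a piece of $\tilde u$ that is active at $A_b$, and put $\sigma=a_k\tilde h(b)/b$. For $t>b$, let $l(t)$ index the steepest piece that is active at $Q(t)$, and put $\phi(t)=a_{l(t)}\tilde h'(t)$. Then $\phi$ is a nondecreasing step function, and

$$\tilde V(Q^b)=\tilde h(b)c_k+\sigma\int_0^bQ+\int_b^1\big(\phi Q+c_{l(t)}\tilde h'\big)\,dt. \tag{6.2}$$

We claim that $\phi\ge\sigma$ on $(b,1)$. Otherwise $\phi$ equals a constant $\phi_0<\sigma$ on some interval $(b,b')$. Bounding $\tilde u$ by the chosen pieces then gives

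$$\tilde V(Q^{b'})-\tilde V(Q^b)\le\sigma b(A_{b'}-A_b)+\phi_0\int_b^{b'}(A_{b'}-Q)=(\sigma-\phi_0)\,b\,(A_{b'}-A_b)\le0 .$$

This contradicts the choice of $b$.

Let $t_i$ be the first node with $t_i\ge b$. Then $h(t_i)\le\tilde h(b)+\delta$ and $\sigma_{ik}\le\sigma+a_k\delta/t_0$. Use the piece $l(t)$ in $L_{ik}$. By the claim, the coefficient of $Q(t)$ exceeds the one in (6.2) by at most $a_k\delta/t_0$, for every $t$. As $c_l\ge0$,

$$\mathbb EL_{ik}(T,Z)\le\tilde V(Q^b)+\frac\delta{t_0}\Big(c_k+a_k\int_0^1Q\Big)\le\tilde V(Q^b)+\frac\delta{t_0}.$$

The last step uses $c_k+a_k\int_0^1Q\le c_k+a_kA_b=\tilde u(A_b)\le1$. This proves the bound with $C=2/t_0$. $\square$

### 6.2 Proof of Theorem 3.5(ii)

Call a nonincreasing $G\ge0$ *stable on* $(s,1)$ if

$$\int_a^bu(G)\,dh\le(h(b)-h(a))\,u\Big(\frac1{b-a}\int_a^bG\Big)\qquad\text{for all }s\le a<b\le1. \tag{6.3}$$

If $G$ is stable on $(0,1)$, then no pooling lowers $V(G)$. Theorem 3.2 then gives $\underline V(G)=V(G)$.

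Let $\Delta(a,b)=(h(b)-h(a))/(b-a)$, with $\Delta(s,s)=h'(s)$. This symmetric function is continuous and positive on $[0,1]\times(0,1)$. For $0<\kappa<1$ and $z>0$, put $\chi_\kappa(z)=((1+z)^\kappa-1)/z$. Then $\chi_\kappa$ decreases, $z\chi_\kappa(z)$ increases, and

$$\chi_\kappa(z)\le\min(\kappa,z^{\kappa-1}),\qquad\chi_{\kappa'}\le(\kappa'/\kappa)\chi_\kappa\quad\text{for }0<\kappa'\le\kappa. \tag{6.4}$$

The last inequality is convexity of $\kappa\mapsto(1+z)^\kappa$.

Call an interval $[s_0,s]\subset[0,1)$ *rigid* if, for some $\kappa\in(\beta,1)$,

$$\Delta(s,b)\ge\chi_\kappa\Big(\frac{b-s}{s-a}\Big)\Delta(a,s)\qquad\text{for all }s_0\le a<s<b\le1. \tag{6.5}$$

The proof uses three lemmas. The first finds rigid intervals, the second turns them into stable payoffs, and the third shows that small atoms are stable.

**Lemma 6.1.** *If (T) fails, there is a rational $\tau\in(0,1)$ with $h''(\tau)<0$ such that $[0,\tau]$ is a finite union of consecutive rigid intervals with rational endpoints.*

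*Proof.* Let $t_c$ be the smallest $t$ such that $h$ is convex on $[t,1]$. Since (T) fails, $t_c>0$. Since (T) also fails at a minimizer of $h(t)/t^\beta$ over $[t_c,1]$, there is $t_1$ with $h(t_1)/t_1^\beta<\min_{[t_c,1]}h(t)/t^\beta$. Points with $h''<0$ accumulate at $t_c$ from the left. By continuity we can therefore choose a rational $\tau$ with $h''(\tau)<0$, and $\kappa\in(\beta,1)$, such that

$$h(t_1)/t_1^\kappa<\min_{\tau\le t\le1}h(t)/t^\kappa. \tag{6.6}$$

In particular $t_1<\tau$.

*Step 1: some $[0,s]$ with $0<s<\tau$ is rigid.* Suppose first that $h(t)/t$ attains its infimum over $(0,t_1]$ at a point $t_2$. Let $s$ minimize $h(t)/t^\kappa$ over $[t_2,1]$. By (6.6), $s<\tau$. For $t_2\le a\le s$ we have $h(a)\ge h(s)(a/s)^\kappa\ge h(s)a/s$. By the choice of $t_2$, the bound $h(a)\ge h(s)a/s$ extends to $a\le t_2$. Thus $\Delta(a,s)\le h(s)/s$ for all $a<s$. For $b>s$ we have $h(b)\ge h(s)(b/s)^\kappa$, that is,

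$$\Delta(s,b)\ge\chi_\kappa\Big(\frac{b-s}s\Big)\frac{h(s)}s .$$

As $\chi_\kappa$ decreases, (6.5) follows.

Suppose next that the infimum is not attained. Then $h$ touches its convex envelope on $[0,t_1]$ at arbitrarily small positive points, for otherwise the first positive contact point would attain the infimum. Let $s\le t_1/2$ be a contact point. For $b\le t_1$ we have $\Delta(a,s)\le\Delta(s,b)$, which gives (6.5). For $b>t_1$ we have

$$\Delta(a,s)\le\Delta(s,t_1)\le2/t_1,\qquad\Delta(s,b)\ge h(t_1)-h(t_1/2),\qquad\frac{b-s}{s-a}\ge\frac{t_1}{2s}.$$

By (6.4), inequality (6.5) holds once $s$ is small enough.

*Step 2: $s$ can be taken rational.* Let $s'\to s$. Given $a'<s'<b'$, define $a<s<b$ by mapping $[0,s']$ and $[s',1]$ affinely onto $[0,s]$ and $[s,1]$. The two slopes in (6.5) and the argument of $\chi_\kappa$ change by factors that tend to $1$, uniformly in $a'$ and $b'$. The same holds for the value of $\chi_\kappa$, because $\chi_\kappa$ decreases and $z\chi_\kappa$ increases. Fix $\kappa'\in(\beta,\kappa)$. By (6.4), $[0,s']$ is rigid with exponent $\kappa'$ for all $s'$ near $s$.

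*Step 3: all sufficiently short intervals $[s_0',s']\subset[s,\tau]$ are rigid.* For $s'\in[s,\tau]$ and $a<s'<b$, the ratio $\Delta(s',b)/\Delta(a,s')$ is at least some $c_0>0$. There is also $\delta_0>0$ such that it is at least $\kappa$ whenever $b-a\le\delta_0$, and then (6.5) holds by (6.4). If $b-a>\delta_0$ and the interval is short, then $(b-s')/(s'-a)$ is large, so $\chi_\kappa\le c_0$. A fine rational partition of $[s,\tau]$ completes the proof. $\square$

**Lemma 6.2.** *Let $[s_0,s]$ be rigid and let $Y>0$. Every sufficiently large $M$ has the following property. If $G\le Y$ is stable on $(s,1)$, then its extension by the constant $M$ on $(s_0,s]$ is stable on $(s_0,1)$.*

*Proof.* Let $\kappa$ be as in (6.5). Choose $Y'>Y$ with

$$\kappa':=\sup_{y\ge Y'}e(y)\le\kappa\big(1-u(Y)/u(Y')\big).$$

This is possible because, as $Y'\to\infty$, the left side tends to $\beta$. If $\beta=0$, the right side is positive and increasing. If $\beta>0$, then $u$ is unbounded and the right side tends to $\kappa>\beta$.

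Let $M>Y'$. Only intervals with $s_0\le a<s<b$ need to be checked in (6.3). Put $z=(b-s)/(s-a)$. Let $A$ and $B$ be the averages of the extended function over $(a,b)$ and $(s,b)$. Then $A=B+(M-B)/(1+z)$, so $M/(1+z)\le A\le M$.

Suppose that $A\ge Y'$. Then $u(M)\le u(A)(1+z)^{\kappa'}$. By (6.4) and (6.5),

$$
\begin{aligned}
(u(M)-u(A))(h(s)-h(a))&\le u(A)\,\chi_{\kappa'}(z)\,(b-s)\,\Delta(a,s)\\
&\le u(A)\frac{\kappa'}\kappa(h(b)-h(s))\\
&\le(u(A)-u(Y))(h(b)-h(s)).
\end{aligned}
$$

Since $G\le Y$, this gives (6.3).

Suppose that $A<Y'$. Stability on $(s,1)$ gives $\int_s^bu(G)\,dh\le u(B)(h(b)-h(a))$. So it suffices to show that

$$u(M)(h(s)-h(a))\le(u(A)-u(B))(h(b)-h(a)).$$

The left side equals $(s-a)\,u(M)\Delta(a,s)$. The right side is at least $(s-a)\,u'(Y')(M-Y)\Delta(a,b)$. For $a<s<b$, the slopes $\Delta(a,s)$ and $\Delta(a,b)$ lie between two positive constants that depend only on $s$. Since $u(M)/M\to0$, the inequality holds for all large $M$, uniformly in $a$, $b$ and $G$. $\square$

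Fix $\tau$ from Lemma 6.1. Let $c_1>0$ be the minimum of $\Delta$ on $[\tau,(1+\tau)/2]\times[0,1]$, and fix an integer $\Lambda\ge1$ with

$$2h'(\tau)\,u(\Lambda)/\Lambda\le c_1u(1). \tag{6.7}$$

For $N\ge1$, define the levels $y_k=\Lambda(2-k/N)$, $0\le k\le N$. From now on, $c$ and $C$ denote positive constants that may change from line to line. They and all implied constants depend only on $(u,h)$.

**Lemma 6.3.** *Let $N$ be large. If a nonincreasing $G$ on $(\tau,1)$ takes values in $\{0,y_0,\dots,y_N\}$ and vanishes beyond $\tau+4N^{-4}$, then it is stable on $(\tau,1)$.*

*Proof.* In (6.3) we may assume $a<\tau+4N^{-4}$. Let $\xi=G(T)$ with $T$ uniform on $(a,b)$, and let $\xi'$ be an independent copy.

Suppose that $b-a>N^{-2}$. Then $\mathbb E\xi\le8\Lambda N^{-2}\le1$, so $u(\mathbb E\xi)\ge u(1)\mathbb E\xi$. The right side of (6.3) is thus at least $c_1u(1)\int_a^bG$. The left side is at most $2h'(\tau)(u(\Lambda)/\Lambda)\int_a^bG$. Now (6.3) follows from (6.7).

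Suppose that $b-a\le N^{-2}$. The normalized measure $dh$ on $(a,b)$ has density $1+O(N^{-2})$ with respect to the uniform law. The $dh$-average of $u(G)$ therefore exceeds $\mathbb Eu(\xi)$ by at most

$$CN^{-2}\,\mathbb E|u(\xi)-u(\xi')|\le CN^{-2}\,\mathbb E|\xi-\xi'|\le CN^{-1}\operatorname{Var}\xi .$$

Here we used that $u$ is Lipschitz on $\{0\}\cup[\Lambda,2\Lambda]$, and that distinct values of $\xi$ differ by at least $1/N$.

Define $\hat u(y)=u(\Lambda)y/\Lambda+c_2\,y(\Lambda-y)$ on $[0,\Lambda]$ and $\hat u=u$ on $[\Lambda,2\Lambda]$. Since $u''<0$, for small $c_2>0$ this function is strongly concave and lies below $u$. It agrees with $u$ at all values of $\xi$. Hence

$$u(\mathbb E\xi)-\mathbb Eu(\xi)\ge\hat u(\mathbb E\xi)-\mathbb E\hat u(\xi)\ge c\operatorname{Var}\xi .$$

For large $N$, the two estimates give (6.3). $\square$

*Proof of Theorem 3.5(ii).* We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer (1978)). It asks whether a system of equations $z_i+z_j+z_l=-1$ has a solution in $\{-1,1\}^n$. We may assume that $n$ is large.

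Let $P$ be the set of solutions in $[-1,1]^n$. It contains $(-1/3,\dots,-1/3)$. If some $z\in P$ has $|z_i|>1/2$ for all $i$, then its sign vector is a solution. Indeed, each sum of three signs is then an odd integer within $3/2$ of $-1$. So in a no-instance every $z\in P$ has a coordinate with $1-z_i^2\ge3/4$. Penalizing such coordinates by a concave quadratic is the classical idea of Sahni (1974).

*Step 1: the payoffs.* Let $N=4n$ and $\eta=N^{-5}$. Put $D_k=u(y_{k-1})-u(y_k)\ge c/N$, and compute rationals $\tilde D_k$ within $\eta^2$ of $D_k$. Split $\{1,\dots,N\}$ into $n$ groups $K_1,\dots,K_n$ of four indices, and let $i(k)$ be the group of $k$. For each group, solve the three homogeneous equations

$$\sum_{k\in K_i}\alpha_k=\sum_{k\in K_i}\tilde D_k\alpha_k=\sum_{k\in K_i}k\tilde D_k\alpha_k=0 \tag{6.8}$$

in four unknowns, normalized by $\max_{k\in K_i}|\alpha_k|=1$. For $z\in[-1,1]^n$, set

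$$S_0=\tau,\qquad S_k=\tau+\eta\,(2k+\alpha_kz_{i(k)})\quad(1\le k\le N),\qquad S_{N+1}=\tau+\eta(2N+2).$$

This sequence is nondecreasing. Define $G_z=y_k$ on $(S_k,S_{k+1}]$ for $0\le k\le N$, and $G_z=0$ beyond $S_{N+1}$. By Lemma 6.3, $G_z$ is stable on $(\tau,1)$.

Now apply Lemma 6.2 to the intervals of Lemma 6.1, from right to left, starting with $Y=2\Lambda$. This extends $G_z$ to a function that is stable on $(0,1)$. The added levels can be chosen as integers that depend on neither $n$ nor $z$. The largest of them is $M$.

*Step 2: their values.* By the first form in (2.1), $V(G_z)$ equals $\sum_{k=1}^ND_kh(S_k)$ plus a term independent of $z$. Expand $h$ to second order at $\tau$. The total remainder is $O(\eta^3N^3)$. By the last two equations of (6.8), the terms linear in $z$ are $O(N\eta^3)$. Hence

$$V(G_z)=C_n+\frac{|h''(\tau)|}2\,\eta^2\sum_{i=1}^n\omega_i(1-z_i^2)+O(N^{-12}),\qquad\omega_i=\sum_{k\in K_i}D_k\alpha_k^2\ge\frac cN, \tag{6.9}$$

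where $C_n$ depends on neither $z$ nor the system of equations.

*Step 3: the ambiguity set.* The law of $G_z(T)$ has fixed atoms whose masses are affine in $z$. From its atom at $0$, split off $2n$ further atoms, also of value $0$, with masses $\eta(1\pm z_i)$. Denote the values of all atoms by $v_j$ and their mass vector by $p(z)$. For large $n$, $p(z)\ge0$ holds exactly when $z\in[-1,1]^n$. By the first equation of (6.8), the mean $\mu=\sum_jv_jp_j(z)$ does not depend on $z$.

By Gaussian elimination, write the image under $p$ of the real solutions of the system as $\{p:Bp=\nu\}$. Then

$$\{p\ge0:Bp=\nu\}=\{p(z):z\in P\}.$$

Let $\Xi$ be the convex hull of the points $(v_j,B_j)$, where $B_j$ is the $j$th column of $B$. Let $\mathcal F$ consist of all laws on $\Xi$ with mean $(\mu,\nu)$. This instance is computed in polynomial time.

Each $z\in P$ gives a law in $\mathcal F$ with $Q_{X_1}=G_z$. Conversely, let $X$ be feasible, and write $X=\sum_j\pi_j(X)(v_j,B_j)$ with measurable convex weights. Then $\mathbb E\pi(X)$ is nonnegative and solves $Bp=\nu$, so it equals $p(z)$ for some $z\in P$. By Jensen's inequality, $Q_{X_1}\preceq G_z$. Stability gives $V(X_1)\ge\underline V(G_z)=V(G_z)$. Therefore

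$$\inf_{F\in\mathcal F}V(X_1)=\min_{z\in P}V(G_z).$$

*Step 4: the gap.* By (6.9), this value is $C_n+O(N^{-12})$ for a yes-instance and at least $C_n+cN^{-11}$ for a no-instance. The empty system in $n$ variables is a yes-instance, so its value reveals $C_n$ up to $O(N^{-12})$. Two evaluations with error at most $N^{-12}$ thus decide satisfiability. $\square$

### 6.3 Proof of Theorem 3.6

Call a function a *grid function* if it is constant on each interval $((j-1)/n,j/n]$ and takes values in $\{0,1/n,\dots,1\}$. Let $\mathcal S$ and $\mathcal G$ be the sets of nondecreasing and of nonincreasing grid functions. Each has $\binom{2n}n\le4^n$ elements. Any monotone function from $(0,1)$ to $[0,1]$ can be rounded up, or down, to a monotone grid function at $L^1$ distance at most $2/n$.

For bounded nondecreasing $\phi\ge0$, put $R_\phi(w)=\inf_{F\in\mathcal F}\int\phi\,Q_{g(w,X)}$. This is concave in $w$ by (2.3). If $\phi\in\mathcal S$ has values $\phi_j$, then (2.3) and the argument for (6.1) give

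$$R_\phi(w)=\sup_{\lambda\in\mathcal K^*}\ \frac1n\sum_{j=1}^n\min_{x\in\Xi}\{\phi_jg(w,x)+\lambda^\top\psi(x)\}.$$

For each $r\in\{0,1/n,\dots,1\}^{\mathcal S}$, look for $w_r\in\mathcal W$ with $R_\phi(w_r)\ge r_\phi$ for all $\phi\in\mathcal S$. For polyhedral instances this is a linear program. The decisions found form the list. For each feasible $r$, put

$$\hat U(r)=\min\Big\{U(G):G\in\mathcal G,\ \int\phi\,G\ge r_\phi\text{ for all }\phi\in\mathcal S\Big\}.$$

The set is nonempty, as it contains $G\equiv1$. We select a decision $w_r$ with the largest $\hat U(r)$.

For feasible $X$, rounding $Q_{g(w_r,X)}$ up gives a function admissible in this minimum. Hence

$$\Phi_U(w_r)\ge\hat U(r)-\omega(2/n). \tag{6.10}$$

Conversely, fix $w\in\mathcal W$. The vector $r$ with $r_\phi=\lfloor nR_\phi(w)\rfloor/n$ is feasible. Let $G'$ attain $\hat U(r)$. For any measurable $\phi:(0,1)\to[0,1]$, round $\bar\phi$ down to $\hat\phi\in\mathcal S$. Lemmas 2.1 and 3.1 give

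$$\int\phi\,G'\ge\int\bar\phi\,G'\ge\int\hat\phi\,G'\ge R_{\hat\phi}(w)-\frac1n\ge R_{\bar\phi}(w)-\frac3n\ge\inf_{G\in\mathcal Q(w)}\int\phi\,G-\frac3n .$$

The set of such $\phi$ is weak* compact, and $\mathcal Q(w)$ is convex. By the minimax theorem,

$$\inf_{G\in\mathcal Q(w)}\int(G-G')_+=\sup_\phi\ \inf_{G\in\mathcal Q(w)}\int\phi\,(G-G')\le\frac3n .$$

Choose $G\in\mathcal Q(w)$ with $\int(G-G')_+\le4/n$. Monotonicity and (3.6) give

$$\Phi_U(w)\le U(\max(G,G'))\le\hat U(r)+\omega(4/n).$$

Together with (6.10), this proves the theorem. $\square$

### 6.4 Proof of Proposition 3.7

Write $u=u^-$, $h=h^-$ and $V=V_{u,h}$. The task is to minimize the worst-case $V$ of the loss.

Tangents to $h$ at small $t$ lie above $h$ on $[0,1]$, because $h$ is concave near $0$ and $h'(0+)=\infty$. So there is an interval $I=[\tau,\tau']\subset(0,1)$, with rational endpoints, on which $h''<0$ and $h$ equals its concave envelope $\hat h$.

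*The instance.* Take $P$ as in Section 6.2 and let $\mathcal W=P$. Put $N=3n$ and $\eta=N^{-6}$. Divide $I$ into $N$ equal cells, and let $D_k\ge c/N$ be the increment of $h$ on the $k$th cell. Compute rationals $\tilde D_k$ within $\eta^2$ of $D_k$. Form groups of three indices, and choose $\alpha_k$ satisfying the last two equations of (6.8), with the same normalization.

Define $\ell_z=1$ on $(0,\tau)$, $\ell_z=0$ on $(\tau',1)$, and

$$\ell_z=1-\frac{2k+\alpha_kz_{i(k)}}{2N+2}\quad\text{on the $k$th cell of }I.$$

This is a nonincreasing step function with $N+2$ cells. Let $\Xi$ be the unit simplex with one vertex for each cell, and let the prescribed mean be the vector of cell lengths. The loss is linear in $x$, and at each vertex it equals the value of $1+\eta\ell_z$ on the corresponding cell. By Jensen's inequality, every feasible loss has quantile function $1+\eta\ell$ with $\ell\preceq\ell_z$. The choice $\ell=\ell_z$ is feasible.

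*The value without pooling.* For $0\le\ell\le1$, Taylor's formula gives

$$V(1+\eta\ell)=u(1)+\eta u'(1)\int\ell\,dh+\frac{\eta^2}2u''(1)\int\ell^2dh+O(\eta^3). \tag{6.11}$$

By the choice of the $\alpha_k$, there are a constant $C_n$ and weights $\omega_i\ge cN^{-3}$, independent of $z$ and of the system, such that

$$V(1+\eta\ell_z)=C_n+\eta^2\sum_i\omega_i(1-z_i^2)+O(N\eta^3).$$

*Nature gains little by pooling.* Let $\ell\preceq\ell_z$. Put $E(t)=\int_0^t(\ell_z-\ell)\ge0$ and $\rho=\max_IE$. All jumps of $\ell_z$ lie in $I$, where $h=\hat h$, while $h\le\hat h$ everywhere. Integrating by parts, and using that $E$ is 1-Lipschitz, we get

$$\int(\ell_z-\ell)\,dh\ge\int(\ell_z-\ell)\,d\hat h\ge\int_IE\,|h''|\,dt\ge c\rho^2 .$$

On each of the $N+2$ cells, $E$ is convex, nonnegative and at most $\rho$ at the endpoints. Its variation on a cell is thus at most $2\rho$. On the two outer cells, $|E'|$ decreases towards $0$ and towards $1$ respectively, so $|E'|\le C\rho$ on their outer halves. Away from these halves $h'$ is bounded. Hence

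$$\Big|\int(\ell^2-\ell_z^2)\,dh\Big|\le2\int|E'|\,dh\le CN\rho .$$

By (6.11),

$$V(1+\eta\ell)-V(1+\eta\ell_z)\le-c\eta\rho^2+C\eta^2N\rho+O(\eta^3)\le CN^2\eta^3 .$$

The optimal worst-case value is therefore $C_n+O(N^{-16})$ for a yes-instance and at least $C_n+cN^{-15}$ for a no-instance. Comparison with the empty system decides satisfiability, as before. $\square$
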